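# Critical Learning Rates of Compressed Decentralized Momentum Gradient Tracking for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressed decentralized heavy-ball method DaSHCo of Liu et al. (2025) communicates over two channels, one for models and one for gradient trackers. Each channel has its own consensus stepsize. We ask how these two stepsizes together limit the learning rate, and whether they should be equal.

For undirected networks, the limit is set by their geometric mean. Without compression we give a closed-form convergence threshold, which is exact on every lazy vertex-transitive network with spectral gap below $2/3$. Momentum does not move it.

For directed networks, equal stepsizes make the channels resonate. On a directed ring of $n$ agents, halving either stepsize raises the critical learning rate by a factor $\Omega(n)$. With unequal stepsizes, DaSHCo admits a learning rate linear in the spectral gap on every doubly stochastic network, with any contractive compressor. Earlier guarantees for single-loop methods with compression, or on directed networks, are quadratic or worse. We also show that compressing models can cost quadratically more than compressing trackers.

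## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)],\tag{1}$$

where agent $i$ can sample gradients of $f_i$ only, and exchanges messages with its neighbors in a graph. No similarity among the $f_i$ is assumed.

**Assumption 1.** Each $f_i$ is $L$-smooth, each $f_i+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\in(0,L]$, and $f^*:=\inf f>-\infty$.

Every $L$-smooth function qualifies with $\ell=L$. Smaller values of $\ell$ interpolate toward the convex case.

### 1.1 Motivation and challenges

DaSHCo mixes models with a consensus stepsize $\gamma_x$ and gradient trackers with a second stepsize $\gamma_g$. The experiments of Liu et al. (2025) take $\gamma_x=\gamma_g$. The hypotheses of their Theorem 4.3 imply that the learning rate satisfies $\alpha\le\gamma_x\gamma_g/6$. They also include $\eta\gamma_x\le\alpha$, where $\eta$ is the relative compression error, and so they force $\eta\le\gamma_g/6$. The role of the second stepsize is therefore left open:

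*What is the largest safe learning rate as a function of $(\gamma_x,\gamma_g)$, and is there a reason to choose $\gamma_x\ne\gamma_g$?*

The usual analysis bounds the error of each channel and multiplies the two bounds. This discards the cancellations between the channels, which decide both questions. An exact threshold needs additional care because the individual $f_i$ may be unbounded below.

### 1.2 Our contributions

Let $\lambda$ be the spectral gap. For $s\in\{x,g\}$, let $\tau_s=1/(\gamma_s\lambda)$ be the mixing time of channel $s$, and let $\delta_s=1-\eta_s$ be its compression quality. We make three contributions.

First, on lazy undirected networks without compression, we identify the threshold

$$\alpha_{\rm net}=\frac1{\sqrt{L\ell\,(\tau_x-1)(\tau_g-1)}}.\tag{2}$$

Below it, DaSHCo converges subject to one condition that does not involve the network. Above it, DaSHCo can diverge on any vertex-transitive network, even when $f$ is a strongly convex quadratic. To our knowledge, an exact nonconvex threshold is new even for plain gradient tracking.

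Second, we show that the stepsizes should differ on directed networks. With a common stepsize and fixed momentum, the critical learning rate can be as small as order $\lambda^{3/2}/L$. If the stepsizes differ by a factor of two, order $\lambda/L$ is attained on every network. This change needs no extra communication, memory or knowledge of the graph.

Third, we determine the order of the best learning rate when the channels use different compressors. The cost grows as $\delta_g^{-1/2}$ for the trackers, but eventually as $\delta_x^{-1}$ for the models.

| Method | Network | Compression | Guaranteed $1/(\alpha L)$ |
|---|---|---|---|
| Tracking (Xin et al., 2021) | directed | no | $O(\lambda^{-2})$ |
| Tracking (Koloskova et al., 2021) | undirected, lazy | no | $\widetilde O(\lambda^{-1})$ |
| BEER (Zhao et al., 2022), MoTEF (Islamov et al., 2025) | undirected | yes | $O(\delta^{-1}\lambda^{-3})$ |
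| CED-EF (Alghunaim & Yuan, 2026) | undirected | yes | $O(\delta^{-1}\lambda^{-2})$ |
| **DaSHCo, Theorem 4.1** | undirected, lazy | no | any value above $\max\{\frac12,\sqrt{(\tau_x-1)(\tau_g-1)}\}$ |
| **DaSHCo, Theorem 4.4** | directed | yes | $O(\delta^{-1}\lambda^{-1})$ |

*Table 1: Largest guaranteed effective learning rates of single-loop methods, for $\ell=L$ and $\delta_x=\delta_g=\delta$. Smaller entries are better. Directed networks are doubly stochastic and include the undirected ones.*

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Local vectors are the columns of $X=[x_1,\dots,x_n]$. Set $J=\mathbf 1\mathbf 1^\top/n$, $\bar x=X\mathbf 1/n$ and $X_\perp=X(I-J)$. The matrices $\nabla\mathbf f^t$ and $\nabla\mathbf F^t$ collect the true and sampled local gradients at $X^t$. Let

$$\Delta=f(0)-f^*,\qquad \zeta^2=\frac1n\sum_i\|\nabla f_i(0)\|^2.$$

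The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The subscripts min and max refer to the two channels.

## 2 Related Work

### 2.1 Gradient tracking

Gradient tracking goes back to Xu et al. (2015), Di Lorenzo & Scutari (2016) and Nedić et al. (2017). For convex local functions and suitable symmetric weights, network-independent learning rates are known (Xu et al., 2021). For nonconvex problems, Xin et al. (2021) allow directed networks and a learning rate of order $\lambda^2/L$. Koloskova et al. (2021) and Alghunaim & Yuan (2022) improve the dependence on $\lambda$ for symmetric weights, without exact constants. Berahas et al. (2024) allow different mixing matrices for models and trackers in the strongly convex case.

Our frequency-domain and homotopy arguments follow the method of integral quadratic constraints (Megretski & Rantzer, 1997; Lessard et al., 2016). Sundararajan et al. (2020) applied that method to decentralized strongly convex problems. Our first divergence example develops the familiar one of two agents with opposite curvatures (see Chang et al., 2020).

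### 2.2 Compressed communication

Each channel of DaSHCo runs Choco-Gossip (Koloskova et al., 2019). BEER and MoTEF use one consensus stepsize for both channels, while Yan et al. (2023) and Liu et al. (2025) allow two. We know of no result showing a benefit from making them different. CED-EF needs only one channel. For single-agent error feedback, Berg Thomsen et al. (2025) give the tight dependence of the stepsize on compression. Lemma C.1 is a simple counterpart for the consensus stepsizes.

Inner loops of accelerated compressed gossip achieve a better dependence on $\lambda$ on undirected networks (Yang et al., 2026). Our comparisons concern single-loop methods, and our lower bounds concern DaSHCo.

## 3 The Heavy-ball Method with Two Compressed Channels

**Assumption 2.** The mixing matrix $W$ is nonnegative, doubly stochastic and supported on the graph, and $\rho:=\|W-J\|_2<1$.

We set $\lambda=1-\rho$. We call $W$ *lazy* if it is symmetric and positive semidefinite. A symmetric $W$ with $\gamma_x,\gamma_g\le1/2$ reduces to this case on replacing $(W,\gamma_s)$ by $((I+W)/2,2\gamma_s)$. We call $W$ *vertex-transitive* if a transitive group of permutations of the agents preserves it. Examples are rings, tori and hypercubes with uniform weights.

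**Assumption 3.** In channel $s$, agent $i$ uses a compressor with $\mathbb E\|v-\mathcal Q_{s,i}[v]\|^2\le\eta_s^2\|v\|^2$ for all $v$, where $\eta_s\in[0,1)$. Each call uses fresh randomness.

We put $\omega_s=\eta_s/(1-\eta_s)$ and let $\mathcal Q_s$ act columnwise. Liu et al. (2025) use a single compressor for all agents and both channels, which is a special case.

**Assumption 4.** Given the past, the sampled gradients are independent across agents, unbiased, and of variance at most $\sigma^2$.

Channel $s$ stores a public estimate $\underline Z_s$. On receiving $Z_s^t$, it computes

$$\underline Z_s^t=\underline Z_s^{t-1}+\mathcal Q_s[Z_s^t-\underline Z_s^{t-1}],\qquad \mathrm{Mix}_s(Z_s^t)=Z_s^t+\gamma_s\underline Z_s^t(W-I).$$

> **Algorithm 1: DaSHCo (Liu et al., 2025), in matrix form**
>
> Choose $\alpha>0$, $\beta\in[0,1)$ and $\gamma_x,\gamma_g\in(0,1]$. Set $X^0$ and all quantities with negative time index to zero. For $t=0,1,\dots$:
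>
> 1. $G^t=\mathrm{Mix}_g(G^{t-1}+\nabla\mathbf F^t-\nabla\mathbf F^{t-1})$.
> 2. $M^t=\beta M^{t-1}+(1-\beta)G^t$.
> 3. $X^{t+1}=\mathrm{Mix}_x(X^t-\alpha M^t)$.

We call $\alpha$ *safe* if, with exact gradients,

$$\mathbb E\big[\|\nabla f(\bar x^t)\|^2+\|X_\perp^t\|^2\big]\to0$$

in every dimension, for all functions and compressors satisfying Assumptions 1 and 3. The *critical learning rate* $\alpha^*$ is the supremum of the safe values, or zero if there are none.

## 4 Convergence Analysis

This section states the results. All proofs are in the appendix.

### 4.1 The exact threshold on undirected networks

**Theorem 4.1.** *Let Assumptions 1 and 2 hold with $W$ lazy, and use exact gradients and no compression. Suppose that*

$$\alpha^2L\ell(\tau_x-1)(\tau_g-1)<1,\tag{3}$$

$$\alpha^2L\ell+2\alpha(L-\ell)\frac{1+\beta}{1-\beta}<4.\tag{4}$$

*Then, with $C$ depending only on $\alpha,\beta,L,\ell,\tau_x,\tau_g$,*

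$$\sum_{t=0}^\infty\Big(\|\nabla f(\bar x^t)\|^2+\frac1n\|X_\perp^t\|^2\Big)\le C(\Delta+\zeta^2).$$

If $\ell=L$ or $\beta=0$, condition (4) is the classical $\alpha L<2$. The next theorem shows that (3) cannot be relaxed.

**Theorem 4.2.** *Let $W$ be lazy and vertex-transitive with $0<\rho<1$, and let $\beta\in[0,1)$. Suppose that*

$$\alpha^2L\ell(\tau_x-1)(\tau_g-1)+\tfrac12\alpha\sqrt{L\ell}\,\omega_x>1.\tag{5}$$

*Then there are quadratics $f_i$ with $f$ strongly convex, and linear compressors, that satisfy Assumptions 1 and 3 and for which exact gradients give $\limsup_t\|\nabla f(\bar x^t)\|^{1/t}>1$.*

**Corollary 4.3.** *Let $W$ be as in Theorem 4.2 and $\eta_x=\eta_g=0$.*

1. *If $\beta=0$, then $\alpha^*=\min\{2/L,\alpha_{\rm net}\}$.*
2. *If $\ell=L$ and $\rho>1/3$, then $\alpha^*=\alpha_{\rm net}$ for every $\beta\in[0,1)$.*

**Remark 1 (The channels are substitutes).** For plain gradient tracking, where $\gamma_x=\gamma_g=1$ and $\beta=0$, the threshold on $L$-smooth problems is

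$$\alpha^*L=\min\{2,(1-\rho)/\rho\}.$$

When $\lambda$ is small, $\alpha_{\rm net}\approx\lambda\sqrt{\gamma_x\gamma_g/(L\ell)}$. Slowing one channel a hundredfold thus costs about as much as slowing both tenfold. As $\ell\to0$ the network restriction disappears, in agreement with the convex theory.

### 4.2 Compressed communication on general networks

Define

$$\kappa=\begin{cases}1,&W=W^\top,\\ \lambda^{-1/2},&\text{otherwise},\end{cases}\qquad 
\chi=\begin{cases}1,&\gamma_{\max}\ge2\gamma_{\min},\\ \kappa,&\text{otherwise},\end{cases}\qquad 
\tau_0=\tau_{\min}+\frac1{\gamma_x}.$$

**Theorem 4.4.** *There is a universal $c_0>0$ with the following property. Let Assumptions 1–4 hold. Suppose that $\gamma_s\le1/2$ and $\gamma_s\omega_s\le1/8$ for both channels, and that*

$$\alpha L\big(\sqrt{\tau_x\tau_g}+\kappa\omega_x+\chi\tau_{\min}\big)\le c_0.\tag{6}$$

*Then, with $B=1+\alpha L/(1-\beta)$, for every $T\ge1$,*

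$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla f(\bar x^t)\|^2+\frac{L^2}n\|X_\perp^t\|^2\Big]\lesssim B^3\Big(\frac\Delta{\alpha T}+\frac{\alpha L\sigma^2}n+\frac{\chi^2\tau_0\zeta^2}T+(\chi\alpha L\tau_x\tau_g\sigma)^2\Big).$$

**Remark 2 (Linear speedup and topology independence).** Let $\delta_x=\delta_g=\delta$ and fix $\beta$. The choice $\gamma_x=\delta/8$, $\gamma_g=\delta/16$ is admissible on every network and gives $\chi=1$. If $\sigma=0$, the largest $\alpha$ in (6) brings the left side below $\varepsilon^2$ within

$$O\Big(\frac{L\Delta+\zeta^2}{\delta\lambda\varepsilon^2}\Big)$$

iterations. If $\sigma,\Delta>0$ and $T$ is large, the choice $\alpha=\sqrt{n\Delta/(L\sigma^2T)}$ gives the rate $O(\sigma\sqrt{L\Delta/(nT)})$. In that regime no parameter depends on the graph. We have not optimized the higher-order noise term, and the resulting transient time is longer than that of CED-EF.

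Theorem 4.2 shows that the first term in (6) is needed. The next two theorems address the third and second terms.

**Theorem 4.5.** *Fix $\beta\in[0,1)$. Let $W=(I+\Pi)/2$, where $\Pi$ is the cyclic shift of $n\ge n_0(\beta)$ agents.*

1. *If $\gamma_x=\gamma_g=\gamma\in(0,1]$, then $\alpha^*L\lesssim\gamma/n^3$. Divergence occurs without compression, on strongly convex quadratics with a common Hessian.*
2. *Let $\gamma\le1/2$ and $\gamma\omega_{\max}\le1/8$. Then $\gamma_x=\gamma_g=\gamma$ gives $\alpha^*L\asymp\gamma/n^3$, whereas $\{\gamma_x,\gamma_g\}=\{\gamma,\gamma/2\}$ gives $\alpha^*L\gtrsim\gamma/n^2$.*

**Remark 3 (Resonance).** On a directed ring, disagreement travels as a slowly decaying wave whose frequency is proportional to $\gamma_s$. With equal stepsizes, the tracker wave drives the model channel at its own natural frequency. Unequal stepsizes separate the two frequencies. Identity (16) turns this observation into a bound for every $W$.

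**Theorem 4.6.** *Let $\ell=L$ and $\beta\in[0,1)$. Let $W$ satisfy Assumption 2 and be symmetric and vertex-transitive, with $\rho\ge1/2$ and smallest eigenvalue in $(0,1/2]$. Then*

$$\inf_{\gamma_x,\gamma_g\in(0,1]}\frac1{\alpha^*L}\asymp\frac1{\lambda\sqrt{\delta_x\delta_g}}+\frac1{\delta_x}.$$

The second term arises because the models keep moving even when the agents agree. Model compressors that lag behind this motion in different ways create disagreement.

## 5 Numerical Illustration

Take a ring of 16 agents with self-weight $2/3$ and neighbor weights $1/6$, so that $\lambda\approx0.02537$. Let $\ell=L$ and use no compression. The following values hold for every momentum parameter. They are evaluations of (2); we ran no training experiments.

| $(\gamma_x,\gamma_g)$ | $(1,1)$ | $(1,0.01)$ | $(0.1,0.1)$ | $(0.01,0.01)$ |
|---|---|---|---|---|
| $\alpha^*L$ | 0.0260 | 0.00257 | 0.00254 | 0.000254 |

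## 6 Conclusion

On undirected networks, the two consensus stepsizes of DaSHCo limit its learning rate through their geometric mean, with an explicit sharp constant in the uncompressed case. On directed networks, the same order is guaranteed once the stepsizes are separated, and it can fail when they are equal. Exact constants remain open under compression and for individual networks that are not vertex-transitive.

## Appendix A: Convergence Results in the Noncompressed Case

### A.1 Generating functions

The notation of this subsection is used in all the proofs. Identify a sequence $(Y^t)_{t\ge0}$ with the formal series $Y=\sum_tY^tw^t$. Put

$$A_s=\gamma_s(I-W),\qquad W_s=I-A_s,\qquad R_s=(I-wW_s)^{-1},$$

$$c=\frac\beta{1-\beta},\qquad H=\frac{1-\beta}{1-\beta w}=\frac1{1+c(1-w)}.$$

These matrices commute. Also $M=HG$, and $|H|\le1$ on the unit circle.

Let $E_s=Z_s-\underline Z_s$ be the compression error. The compressor input at time $t$ is $E_s^{t-1}+Z_s^t-Z_s^{t-1}$, and the channel output is $Z_sW_s+E_sA_s$. With $V=(1-w)\nabla\mathbf F$, Algorithm 1 becomes

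$$Z_g=(V+wE_gA_g)R_g,\qquad G=(VW_g+E_gA_g)R_g,\tag{7}$$

$$Z_x=(-\alpha M+wE_xA_x)R_x,\qquad X=w(-\alpha MW_x+E_xA_x)R_x.\tag{8}$$

In particular, $G^tJ=\nabla\mathbf F^tJ$ and $\bar x^{t+1}=\bar x^t-\alpha\bar m^t$.

### A.2 Proof of Theorem 4.1

Replacing $f_i$ by $\alpha f_i$, we may assume $\alpha=1$. Condition (4) implies $(2-L)(2+\ell)>0$, so $L<2$. By (3) and (4), we can choose $P\in(L\ell,\,2(L+\ell)]$ such that

$$\vartheta:=\max\Big\{P(\tau_x-1)(\tau_g-1),\ \frac P4+(L-\ell)\Big(\frac12+c\Big)\Big\}<1.$$

Let $D=(1-w)X$, and define

$$\Sigma(V,D)=L\ell\|D\|^2+(L-\ell)\operatorname{Re}\langle V,D\rangle-\|V\|^2,$$

$$\Psi^t=\sum_if_i(x_i^t)-\langle\nabla\mathbf f^t,X_\perp^t\rangle,$$

$$S^t=\frac P2\langle\nabla\mathbf f^t+\nabla\mathbf f^{t-1},D^tJ\rangle-\frac P2\langle V^t,X_\perp^t+X_\perp^{t-1}\rangle+\Sigma(V^t,D^t).$$

**Lemma A.1.** *We have $S^0=-n\zeta^2$, and $P(\Psi^t-\Psi^{t-1})\le S^t$ for $t\ge1$.*

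*Proof.* The first claim follows from $X^0=D^0=0$ and $V^0=\nabla\mathbf f^0$.

The function $\phi(X)=\sum_if_i(x_i)+\frac\ell2\|X\|^2$ is convex and $(L+\ell)$-smooth. Cocoercivity of its gradient gives

$$\Sigma(V^t,D^t)=\langle V^t+\ell D^t,\,LD^t-V^t\rangle\ge0.$$

The standard inequality

$$\phi(X^t)-\phi(X^{t-1})\le\langle\nabla\phi(X^t),D^t\rangle-\frac{\|V^t+\ell D^t\|^2}{2(L+\ell)}$$

rearranges to

$$\sum_i\big[f_i(x_i^t)-f_i(x_i^{t-1})\big]\le\frac12\langle\nabla\mathbf f^t+\nabla\mathbf f^{t-1},D^t\rangle+\frac{\Sigma(V^t,D^t)}{2(L+\ell)}.$$

Subtract the increment of $\langle\nabla\mathbf f^t,X_\perp^t\rangle$, which equals

$$\tfrac12\langle\nabla\mathbf f^t+\nabla\mathbf f^{t-1},D_\perp^t\rangle+\tfrac12\langle V^t,X_\perp^t+X_\perp^{t-1}\rangle.$$

Multiplying by $P\le2(L+\ell)$ proves the second claim. ∎

Expand each row in an orthonormal eigenbasis of $W$. In the direction $\mathbf 1$, the scalar components satisfy

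$$D=-wM,\qquad\nabla\mathbf f=M/H,\qquad V=(1-w)M/H.\tag{9}$$

In any other direction, let $p,q\in[0,1)$ be the eigenvalues of $W_x,W_g$. Then

$$X=-wKV,\qquad D=(1-w)X,\qquad K=\frac{pqH}{(1-pw)(1-qw)}.\tag{10}$$

**Lemma A.2.** *Let $|w|=1$. Complex scalars related by (9) satisfy*

$$\tfrac P2\operatorname{Re}\langle(1+w)\nabla\mathbf f,D\rangle+\Sigma(V,D)\le-(P-L\ell)|M|^2-(1-\vartheta)|V|^2.\tag{11}$$

*Complex scalars related by (10) satisfy*

$$-\tfrac P2\operatorname{Re}\langle V,(1+w)X\rangle+\Sigma(V,D)\le-(1-\vartheta)|V|^2.\tag{12}$$

*Proof.* Write $z=\bar w=e^{\mathrm i\varphi}$ and $r=|1-w|^2\in[0,4]$. Then $\sin^2\varphi=r(1-r/4)$, and

$$\frac{1+z}{2H}=1-\frac r4+\mathrm i\Big(\frac12+c\Big)\sin\varphi,\qquad\frac{1-z}H=\Big(\frac12+c\Big)r-\mathrm i\sin\varphi.\tag{13}$$

Hence the left side of (11) equals

$$\Big[-(P-L\ell)+\Big(\frac P4+(L-\ell)\big(\tfrac12+c\big)\Big)r\Big]|M|^2-|V|^2.$$

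Since $|V|^2\ge r|M|^2$, (11) follows.

For (12), put $a=1-p$ and $b=1-q$. By homogeneity we may take

$$V=(1-pw)(1-qw)/H,\qquad X=-pqw.$$

Combining (13) with

$$z(1-pw)(1-qw)=ab-\tfrac12(1+pq)r+\mathrm i(1-pq)\sin\varphi$$

gives

$$-\tfrac12\operatorname{Re}\langle V,(1+w)X\rangle=pq\big(1-\tfrac r4\big)\big(ab-r-c(1-pq)r\big)\le pq\big(ab-r+\tfrac{r^2}4\big),$$

$$\operatorname{Re}\langle V,D\rangle=-pq\Big[\big(\tfrac12+c\big)r\big(ab-\tfrac{1+pq}2r\big)+(1-pq)\sin^2\varphi\Big]\le pq\big(\tfrac12+c\big)r^2.$$

Moreover, $L\ell|D|^2=L\ell p^2q^2r\le Ppqr$. Therefore the left side of (12) is at most

$$Ppq\,ab+\vartheta pqr^2-|V|^2.$$

We have $pq/(ab)\le(\tau_x-1)(\tau_g-1)$, so $Ppq\,ab\le\vartheta a^2b^2$. Finally,

$$|V|^2\ge(a^2+pr)(b^2+qr)\ge a^2b^2+pqr^2,$$

which proves (12). ∎

To apply Parseval's identity, we need a square-summable trajectory. We obtain one by changing the objective after a finite time.

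*Proof of Theorem 4.1.* Fix $T$. For $t>T$, continue the algorithm with $f_i$ replaced by its quadratic majorant

$$\tilde f_i(x)=f_i(x_i^T)+\langle\nabla f_i(x_i^T),x-x_i^T\rangle+\tfrac L2\|x-x_i^T\|^2.$$

The two functions have the same value and gradient at $x_i^T$. So Lemma A.1 holds at every step of the modified run. In that run, $N:=V-LD$ is a polynomial in $w$.

We first show that the modified run converges geometrically. In the direction $\mathbf 1$,

$$\big[(1-w)(1-\beta w)+L(1-\beta)w\big]M=(1-\beta)N.$$

The bracket has no zero in the closed unit disc, because $0\le\beta<1$ and $|1+\beta-L(1-\beta)|<1+\beta$.

In every other direction, $[1+Lw(1-w)K]V=N$. Suppose that $1+hw(1-w)K=0$ for some $h\in[0,L]$ and $|w|=1$. Taking $V=1$ in (10) gives $V=hD$. The first term of (12) then vanishes, since $(1-w)(1+\bar w)$ is imaginary. The second equals $(h+\ell)(L-h)|D|^2\ge0$, which contradicts (12).

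By the argument principle, the number of zeros of $1+hw(1-w)K$ in the disc is thus constant over $h\in[0,L]$. It is zero at $h=0$. Hence $\bar m^t$, $\nabla\mathbf f^tJ$, $V^t$, $D^t$ and $X_\perp^t$ decay geometrically.

All agents therefore converge to a common point $x^\infty$, and $\Psi^t\to\sum_i\tilde f_i(x^\infty)\ge nf^*$. Since $\Psi^0=nf(0)$, Lemma A.1 gives $\sum_{t\ge0}S^t\ge-n(P\Delta+\zeta^2)$. Parseval's identity and Lemma A.2 now yield

$$(P-L\ell)\sum_t\|\bar m^t\|^2+\frac{1-\vartheta}n\sum_t\|V^t\|^2\le P\Delta+\zeta^2.$$

This bounds $\sum_t\|X_\perp^t\|^2/n$, because $|K|\le(\tau_x-1)(\tau_g-1)$ on the circle. It then bounds $\sum_t\|\nabla f(\bar x^t)\|^2$, because

$$\nabla\mathbf fJ=MJ+cHVJ,\qquad\big\|\nabla f(\bar x^t)-\tfrac1n\nabla\mathbf f^t\mathbf 1\big\|\le\frac L{\sqrt n}\|X_\perp^t\|.$$

The bounds do not depend on $T$, and the two runs agree through time $T$. Letting $T\to\infty$ completes the proof. ∎

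## Appendix B: Convergence Results in the General Case

For a random matrix sequence, set

$$\|Y\|_T^2=\frac1n\sum_{t<T}\mathbb E\|Y^t\|^2.$$

For vector sequences we omit the factor $1/n$. All such norms below are finite, by induction on $t$.

We regard a filter $F=\sum_tF_tw^t$ as acting on row vectors orthogonal to $\mathbf 1$, and define

$$\|F\|_\infty=\sup_{|w|=1}\|F(w)\|_2,\qquad\|F\|_{\rm imp}^2=\sup_{\|v\|=1}\sum_t\|vF_t\|^2.$$

Causality and Parseval's identity give $\|Y_\perp F\|_T\le\|F\|_\infty\|Y\|_T$ and $\|FF'\|_{\rm imp}\le\|F\|_{\rm imp}\|F'\|_\infty$. If $Y$ is supported at time zero, the first bound also holds with $\|F\|_{\rm imp}$.

**Lemma B.1 (One channel).** *If $\gamma_s\le1/2$, then*

$$\|R_s\|_\infty\le\tau_s,\qquad\|R_s\|_{\rm imp}\le\sqrt{\tau_s},\qquad\|A_sR_s\|_{\rm imp}\le\sqrt{2\gamma_s},$$

$$\|A_sR_s\|_\infty\le2\kappa,\qquad\|(1-w)R_s\|_\infty\le3\kappa,\qquad\|(1-w)A_sR_s\|_\infty\le4\gamma_s.$$

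*Proof.* The first two bounds follow from $\|W_s-J\|_2\le1-1/\tau_s$. Next,

$$\|yW_s\|^2=(1-\gamma_s)\|y\|^2+\gamma_s\|yW\|^2-\gamma_s(1-\gamma_s)\|y(I-W)\|^2,$$

and therefore

$$\|yA_s\|^2\le2\gamma_s\big(\|y\|^2-\|yW_s\|^2\big).\tag{14}$$

Summing (14) over $y=vW_s^t$ proves the third bound.

For $y=vR_s$ and $|w|=1$, we have $\|y\|-\|yW_s\|\le\|v\|$ and $\|y\|+\|yW_s\|\le2\tau_s\|v\|$. Thus (14) gives $\|A_sR_s\|_\infty\le2\lambda^{-1/2}$. If $W$ is symmetric, the eigenvalues $p$ of $W_s$ are nonnegative, and $(1-p)/|1-pw|\le1$. This proves the fourth bound. The fifth follows from $(1-w)R_s=I-wA_sR_s$.

For the last bound, let $w\ne1$. The inverse of $(1-w)A_sR_s$ is $A_s^{-1}+\frac w{1-w}I$. Since $\|yW\|\le\|y\|$, we have $\operatorname{Re}\langle y,yA_s\rangle\ge\|yA_s\|^2/(2\gamma_s)$. Also $\operatorname{Re}\frac w{1-w}=-\frac12$. The Hermitian part of the inverse is therefore at least $\frac1{2\gamma_s}-\frac12\ge\frac1{4\gamma_s}$. ∎

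**Lemma B.2 (Two channels).** *If $\gamma_x,\gamma_g\le1/2$, then $R=R_gR_x$ satisfies*

$$\begin{aligned}
\|R\|_\infty&\le\tau_x\tau_g,&\|R\|_{\rm imp}&\le\sqrt{\tau_x\tau_g\tau_{\min}},\\
\|(1-w)R\|_\infty&\lesssim\chi\tau_{\min},&\|(1-w)R\|_{\rm imp}&\lesssim\chi\sqrt{\tau_{\min}},\\
\|A_gR\|_\infty&\lesssim\chi\tau_x,&\|(1-w)A_gR\|_\infty&\lesssim\chi\kappa\gamma_g/\gamma_{\max}.
\end{aligned}\tag{15}$$

*Proof.* The first line follows from Lemma B.1. Label a channel with the larger stepsize by $+$ and the other by $-$. The factorizations

$$(1-w)R=R_+[(1-w)R_-],\qquad A_gR=[A_gR_g]R_x,$$

$$(1-w)A_gR=\frac{\gamma_g}{\gamma_{\max}}[A_+R_+][(1-w)R_-]$$

give the other four bounds with $\kappa$ in place of $\chi$.

Now let $\gamma_{\max}\ge2\gamma_{\min}$, so that $|\gamma_x-\gamma_g|\ge\gamma_{\max}/2$. From $R_s^{-1}=(1-w)I+w\gamma_s(I-W)$ we obtain

$$(1-w)R=\frac{\gamma_xR_x-\gamma_gR_g}{\gamma_x-\gamma_g},\qquad wA_gR=\frac{\gamma_g(R_g-R_x)}{\gamma_x-\gamma_g}.\tag{16}$$

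Apply Lemma B.1 to each term, using

$$\gamma_s\tau_s=1/\lambda,\qquad\gamma_s\sqrt{\tau_s}\le\sqrt{\gamma_{\max}/\lambda},\qquad\gamma_g\tau_{\max}/\gamma_{\max}=\tau_x.$$

This gives the four bounds with $\chi=1$. ∎

Set

$$\theta=\alpha L,\qquad\tau'=\sqrt{\tau_x\tau_g}+\kappa\omega_x,\qquad e_0=\chi\big(\sqrt{\tau_0}\,\zeta+\theta\tau_x\tau_g\sigma\sqrt T\big).$$

Since $\kappa\omega_x\le\tau_x$, we have $\tau'\le\tau'\tau_{\min}\le2\tau_x\tau_g$.

**Lemma B.3.** *Under the hypotheses of Theorem 4.4, with $c_0$ small enough,*

$$L\|X_\perp\|_T\lesssim\theta\tau'\|\bar m\|_T+e_0.$$

*Proof.* Assumption 3 and Minkowski's inequality give

$$(\mathbb E\|E_s^t\|^2)^{1/2}\le\sum_{j=0}^t\eta_s^{t-j+1}\big(\mathbb E\|Z_s^j-Z_s^{j-1}\|^2\big)^{1/2}.$$

The kernel $(\eta_s^j)_{j\ge1}$ has sum $\omega_s$ and sum of squares at most $\omega_s$. Hence, for any $Y$ supported at time zero,

$$\|E_s\|_T\le\omega_s\|(1-w)Z_s-Y\|_T+\sqrt{\omega_s}\,\|Y\|_T.\tag{17}$$

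Write $V=V_0+V'$, where $V_0$ equals $\nabla\mathbf f^0$ at time zero and vanishes afterwards. Then $\|V_0\|_T=\zeta$. Put $v=\|V'\|_T$ and $z=\|(1-w)Z_x\|_T$.

By (17), $\|E_x\|_T\le\omega_xz$. Since $X=w(Z_xW_x+E_xA_x)$ and $\|A_x\|_2\le2\gamma_x$, we get $\|(1-w)X\|_T\le z+4\gamma_x\omega_xz\le3z/2$. Smoothness and Assumption 4 then give

$$v\le\tfrac32Lz+2\sigma\sqrt T.\tag{18}$$

*Tracker compression error.* By (7),

$$(1-w)Z_g-V_0=-wV_0A_gR_g+V'(I-wA_gR_g)+w(1-w)E_gA_gR_g.$$

By Lemma B.1, this has norm at most $\sqrt{2\gamma_g}\,\zeta+3\kappa v+4\gamma_g\|E_g\|_T$. Using (17) and $\gamma_g\omega_g\le1/8$, we obtain

$$\|E_g\|_T\lesssim\gamma_g^{-1/2}\zeta+\kappa\gamma_g^{-1}v.\tag{19}$$

*Model increments.* By (7) and (8),

$$(1-w)Z_x=-\alpha MJ-\alpha H(V_\perp W_g+E_gA_g)(1-w)R+w(1-w)E_xA_xR_x.$$

The last term has norm at most $4\gamma_x\omega_xz\le z/2$. By (15), (19) and $\kappa^2\le1/\lambda$,

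$$z\lesssim\alpha\big(\|\bar m\|_T+\chi\sqrt{\tau_{\min}}\,\zeta+\chi\tau_{\min}v\big).$$

Insert (18). The resulting multiple of $z$ can be absorbed on the left, because $\theta\chi\tau_{\min}\le c_0$. Thus

$$Lz\lesssim\theta\big(\|\bar m\|_T+\chi\sqrt{\tau_{\min}}\,\zeta+\chi\tau_{\min}\sigma\sqrt T\big).\tag{20}$$

*Consensus error.* Again by (7) and (8),

$$X_\perp=-\alpha wH(V_\perp W_g+E_gA_g)RW_x+wE_xA_xR_x.$$

Use (15) and (19), together with $\tau_x^2/\gamma_g=\tau_x\tau_g/\gamma_x$ and $\chi\kappa/\gamma_g\le\tau_g$. This gives

$$L\|X_\perp\|_T\lesssim\theta\chi\sqrt{\tau_x\tau_g\tau_0}\,\zeta+\theta\tau_x\tau_gv+\kappa\omega_xLz.$$

By (18) and $\theta\sqrt{\tau_x\tau_g}\le1$, the right side is $\lesssim e_0+\tau'Lz$. The lemma follows from (20), $\theta\tau'\le1$ and $\tau'\tau_{\min}\le2\tau_x\tau_g$. ∎

*Proof of Theorem 4.4.* Write $\bar g^t=d^t+e^t+\epsilon^t$. Here $d^t=\nabla f(\bar x^t)$, the vector $\epsilon^t$ is the average sampling noise, and $\|e\|_T\le L\|X_\perp\|_T$. Decompose $\bar m=y+\nu$, where $y=H(d+e)$ and $\nu=H\epsilon$.

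Put $\theta_\beta=\theta/(1-\beta)$ and $N_T=\theta T\sigma^2/n$. The noise terms are orthogonal across time, so

$$\|\nu\|_T^2\le(1-\beta)T\sigma^2/n,\qquad\theta_\beta\|\nu\|_T^2\le N_T.$$

In particular, $\theta\tau'\|\nu\|_T\le2e_0$. For small $c_0$, Lemma B.3 therefore gives a universal $C_1$ with

$$L\|X_\perp\|_T\le\tfrac14\|y\|_T+C_1e_0.\tag{21}$$

Since $d^t+e^t=y^t+c(y^t-y^{t-1})$ and $\sum_{t<T}\langle y^t-y^{t-1},y^t\rangle\ge0$,

$$\sum_{t<T}\mathbb E\langle d^t,y^t\rangle\ge\|y\|_T^2-\|e\|_T\|y\|_T.$$

Next, $k_t=\mathbb E\langle d^t,\nu^t\rangle$ satisfies $k_0=0$ and

$$k_t=\beta k_{t-1}+\beta\,\mathbb E\langle d^t-d^{t-1},\nu^{t-1}\rangle.$$

As $\|d^t-d^{t-1}\|\le\theta\|\bar m^{t-1}\|$ for $t\ge1$, we get $\sum_{t<T}|k_t|\le\theta_\beta\|\bar m\|_T\|\nu\|_T$.

Summing the descent inequality for $\bar x^{t+1}=\bar x^t-\alpha\bar m^t$ now yields

$$\|y\|_T^2\le\frac\Delta\alpha+\|e\|_T\|y\|_T+\theta_\beta\|\bar m\|_T\|\nu\|_T+\frac\theta2\|\bar m\|_T^2.$$

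Use (21), $\|\bar m\|_T\le\|y\|_T+\|\nu\|_T$, $\theta\le1/4$ and Young's inequality. We obtain

$$\|y\|_T^2\lesssim\Delta/\alpha+e_0^2+BN_T.\tag{22}$$

Finally, $d=y-He+\frac\beta{1-\beta w}(1-w)d$ and $\|d^0\|^2\le2L\Delta$. Hence

$$\|d\|_T\le\|y\|_T+\|e\|_T+\sqrt{2\theta_\beta\Delta/\alpha}+\theta_\beta\big(\|y\|_T+\|\nu\|_T\big).$$

With (21) and (22), this gives

$$\|d\|_T^2+L^2\|X_\perp\|_T^2\lesssim B^3\big(\Delta/\alpha+N_T+e_0^2\big).$$

Dividing by $T$ proves the theorem. ∎

For $\sigma=0$ the last bound does not depend on $T$. So every $\alpha$ covered by Theorem 4.4 is safe.

## Appendix C: Divergence Results

We repeatedly use the following fact. If the generating function of $(\xi^t)$ has a pole in the open unit disc, then $\limsup_t|\xi^t|^{1/t}>1$. All examples use exact gradients and the initialization of Algorithm 1.

### C.1 Proof of Theorem 4.2

By vertex-transitivity, the projector onto the $\rho$-eigenspace of $W$ has constant diagonal. Take an orthonormal basis of this eigenspace as the rows of a matrix, and rescale. This gives $U=[u_1,\dots,u_n]$ with

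$$\|u_i\|=1,\qquad UW=\rho U,\qquad U\mathbf 1=0.$$

Choose $k\in(0,1)$ so that (5) still holds with $\alpha$ replaced by $k\alpha$. For $x=(x_0,y)$ and $0<\mu\le(1-k)L$, let

$$f_i(x)=k\sqrt{L\ell}\,(x_0+1)\langle u_i,y\rangle+\frac{k(L-\ell)}2\|y\|^2+\frac\mu2\|x\|^2.$$

The Hessian eigenvalues belong to $\{kL+\mu,\,-k\ell+\mu,\,k(L-\ell)+\mu\}\subset[-\ell,L]$. The average $f$ is strongly convex, and $\partial f/\partial x_0=\mu x_0$.

Leave the trackers uncompressed. For the models use $\mathcal Q_{x,i}=I-\eta_xP_i$, where $P_i$ is the orthogonal projector onto the line through $(1,-u_i)$. This satisfies Assumption 3.

By induction, the $i$-th columns of $X$, $Z_x$ and $E_x$ have the forms

$$(\xi,-\upsilon u_i),\qquad(z_0,-z_1u_i),\qquad e\,(1,-u_i),$$

with scalar sequences that do not depend on $i$. Define

$$p=1-\gamma_x\lambda>0,\qquad q=1-\gamma_g\lambda>0,\qquad\theta=\alpha k\sqrt{L\ell},$$

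$$\epsilon=\alpha\mu,\qquad\epsilon'=\epsilon+\alpha k(L-\ell),\qquad S=\frac{qH}{1-qw},\qquad \Gamma=\frac{\eta_x}{2(1-\eta_xw)}.$$

The algorithm reads

$$\begin{aligned}
z_0&=\xi-H(\epsilon\xi-\theta\upsilon),&\xi&=wz_0,\\
z_1&=\upsilon+S\big[\theta+(1-w)(\theta\xi-\epsilon'\upsilon)\big],&\upsilon&=w\big[pz_1+(1-p)e\big],\\
e&=(1-w)\Gamma(z_0+z_1).
\end{aligned}$$

Put $\tilde p=p+(1-p)(1-w)\Gamma$ and $H_\epsilon=(1-w)H/(1-w+\epsilon wH)$. Elimination gives

$$\xi=\frac{\theta^2w^2H\tilde pS}{(1-w+\epsilon wH)\,\mathcal D_\mu(w)},$$

where

$$\mathcal D_\mu=1-w\tilde p\big[1-\epsilon'(1-w)S+\theta^2wSH_\epsilon\big]-\theta w(1-p)\Gamma H_\epsilon.$$

At $\mu=0$ we have $H_\epsilon=H$. By the choice of $k$,

$$\mathcal D_0(1)=(1-p)\big[1-\theta^2(\tau_x-1)(\tau_g-1)-\tfrac12\theta\omega_x\big]<0.$$

Thus $\mathcal D_0(w_0)<0$ for some $w_0\in(0,1)$, and $\mathcal D_\mu(w_0)<0$ for small $\mu>0$. Since $\mathcal D_\mu(0)=1$, the function $\mathcal D_\mu$ has a zero in $(0,w_0)$. The numerator of $\xi$ is positive there, so $\xi$ has a pole in the disc. The theorem follows from $\|\nabla f(\bar x^t)\|\ge\mu|\xi^t|$. ∎

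*Proof of Corollary 4.3.* Combine Theorems 4.1 and 4.2. For part 1, the choice $f_i(x)=\frac L2(x-1)^2$ reduces the algorithm to gradient descent, which diverges when $\alpha L>2$. For part 2, $\tau_s-1\ge\rho/(1-\rho)>1/2$. Hence $\alpha_{\rm net}L<2$, and (3) implies (4). ∎

### C.2 Proof of Theorem 4.5

Identify $\mathbb R^2$ with $\mathbb C$. Let $u=(u_1,\dots,u_n)$ be a nonzero row vector with $u\Pi=e^{2\pi\mathrm i/n}u$. Take $f_j(x)=\frac h2\|x\|^2+\langle u_j,x\rangle$, with $h>0$ chosen below, and use no compression.

Then $X^t=\xi^tu$. Both $W_x$ and $W_g$ act on $u$ as multiplication by

$$p=1-\tfrac\gamma2\big(1-e^{2\pi\mathrm i/n}\big).$$

With $K=p^2H/(1-pw)^2$, equations (7) and (8) give

$$\xi=\frac{-\alpha wK}{1+\alpha h\,w(1-w)K}.$$

In the variable $z=1/w$,

$$w(1-w)K=\Phi(z):=\frac{p^2(z-1)}{(z-p)^2}\cdot\frac{(1-\beta)z}{z-\beta}.$$

Put $\epsilon=1-|p|$. Since $1-|p|^2=\gamma(2-\gamma)\sin^2(\pi/n)$, we have $0<\epsilon\le2\gamma\pi^2/n^2$. Consider the arc

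$$z=p\,(1+4\epsilon e^{-\mathrm i\varphi}),\qquad0\le\varphi\le\pi/3.$$

For large $n$, it satisfies $|z|\ge(1-\epsilon)(1+2\epsilon)>1$. As $n\to\infty$, uniformly in $\gamma$ and $\varphi$,

$$z-1=\mathrm i\frac{\gamma\pi}n(1+o(1)),\qquad\Phi(z)=\frac{\gamma\pi}{16n\epsilon^2}\,\mathrm ie^{2\mathrm i\varphi}(1+o(1)).$$

Along the arc, the argument of $\Phi$ passes continuously from $\pi/2+o(1)$ to $7\pi/6+o(1)$. So $\Phi(z_*)$ is real and negative at some point $z_*$.

Choose $\alpha h=-1/\Phi(z_*)$. Then $\alpha h\lesssim n\epsilon^2/\gamma\lesssim\gamma/n^3$, and $\xi$ has a pole at $1/z_*$, inside the disc. The instance satisfies Assumption 1 whenever $h\le L$, and its consensus error is unbounded. This proves part 1.

For part 2, $W$ is normal and $\rho=\cos(\pi/n)$. Thus $\lambda\asymp n^{-2}$ and $\kappa\asymp n$. The bracket in (6) is $\asymp n^3/\gamma$ for equal stepsizes and $\asymp n^2/\gamma$ for the unequal ones. The claims follow from Theorem 4.4 and part 1. ∎

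### C.3 Proof of Theorem 4.6

**Lemma C.1.** *Under the hypotheses of Theorem 4.6, if $\gamma_s\omega_s\ge2$ for one channel, then $\alpha^*=0$.*

*Proof.* Let $u$ be an eigenvector for the smallest eigenvalue of $W$. Take $f_i(x)=u_ix$ on $\mathbb R$, so that $f=0$. Let $a\ge\gamma_s/2$ be the corresponding eigenvalue of $A_s$.

Use $\mathcal Q[v]=(1+\eta_s)v$ in channel $s$, and no compression in the other channel. Then $E_s=-\frac{\eta_s(1-w)}{1+\eta_sw}Z_s$. Channel $s$ therefore multiplies its input, $V$ or $-\alpha M$, by

$$\frac{\tilde p}{1-w\tilde p},\qquad\tilde p=1-a-\frac{a\eta_s(1-w)}{1+\eta_sw}.$$

The denominator equals $1$ at $w=0$ and $2-a-2a\omega_s<0$ at $w=-1$. So it has a zero in $(-1,0)$, at which $\tilde p\ne0$. Neither $H$ nor the factor of the other channel vanishes there, because $W$ is positive definite. Hence $X_\perp$ has a pole in the disc for every $\alpha>0$. ∎

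*Proof of Theorem 4.6.* The upper bound follows from Theorem 4.4 with $\gamma_s=\delta_s/8$.

For the lower bound, Lemma C.1 lets us assume that $\gamma_s\le\min\{1,2/\omega_s\}\le3\delta_s$. Since $\rho\ge1/2$, we have $\tau_s-1\ge\tau_s/2$. Theorem 4.2 then gives

$$\frac1{\alpha^*L}\ge\frac12\max\big\{\sqrt{\tau_x\tau_g},\,\omega_x\big\}\ge\frac12\max\Big\{\frac1{3\lambda\sqrt{\delta_x\delta_g}},\ \frac1{\delta_x}-1\Big\}.$$

The first entry of the last maximum is at least $2/3$, so the right side has the claimed order. ∎
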